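# UWB–IMU Navigation without Anchor Survey or Synchronization: The Critical Paths for Nine Generic Anchors and a Globally Convergent Observer Away from Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial navigation aided by Ultra-wideband (UWB) Time Difference Of Arrival (TDOA) normally requires surveyed and synchronized anchors. This paper determines when the vehicle's own motion can replace both requirements. For almost every layout of nine or more anchors, we find all continuous paths along which TDOA fails to determine the anchors and their clock offsets stably. Such a path lies on a plane, or on a paraboloid, hyperboloid sheet or half-cone of revolution whose focus or apex is an anchor. For piecewise polynomial paths, the same holds for every non-coplanar layout of four or more anchors. In both settings we construct an observer on $\mathbb{SE}_2(3)$ for bounded flights that stay uniformly away from the critical paths. From TDOA and a 9-axis Inertial Measurement Unit (IMU), it recovers attitude, position, velocity, gyroscope bias, anchor positions, clock offsets and clock drifts. Convergence is global and exponential, given a small enough gain, a long enough alignment period and an explicit bound on gyroscope bias times speed. Bounded sensor errors, including accelerometer and magnetometer biases, cause proportional estimation errors. A small fraction of the TDOA data may be arbitrarily wrong.

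**Index Terms.** Ultra-wideband, inertial measurement unit, self-calibration, global observability, GPS-denied navigation.

## I. Introduction

Vehicles that operate indoors or underground need a substitute for satellite positioning. UWB radios combined with an IMU are a light and inexpensive choice, and the TDOA mode lets one set of anchors serve many vehicles. Hashim et al. [1] proposed a deterministic observer for this combination. It reconstructs position from TDOA by least squares and treats the accelerometer as a gravity sensor for attitude correction. Position-aided observers that avoid this approximation are available with semi-global [2] and almost global [3] convergence.

These designs take the positioning infrastructure as given. In practice the anchors are surveyed, for instance with a total station [4], or they locate and synchronize one another by exchanging messages [5]. Neither is possible when simple beacons are placed quickly and cannot hear each other. The anchor positions and clocks must then be estimated along with the navigation state.

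Several parts of this problem have been studied. With true ranges and measured velocity, there is a globally exponentially stable mapping filter [6]. Observability with pseudoranges and unknown transmitter clocks is analyzed in [7], and numerical methods for unsynchronized arrays are given in [8]. The closest work is that of Su et al. [9], who treat TDOA with odometry, unknown sensor positions, clock offsets and drifts. Their necessary and sufficient conditions concern the rank of the Fisher information and are therefore local. Boutin and Kemper [10] characterize global uniqueness for one unknown point with one unknown offset. That result does not cover TDOA self-calibration, because differencing hides any change that is common to all ranges, however it varies along the path. Section V exhibits such a hidden change for arbitrarily many anchors. To our knowledge, neither a classification of the ambiguous paths nor a globally convergent observer is known for this problem.

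*Contributions.*

1. We prove that differencing creates no new ambiguity along any continuous path, for almost every layout of at least nine anchors. On piecewise polynomial paths, any four non-coplanar anchors suffice (Theorem 1).
2. In these two settings, we obtain a geometric condition that is necessary and sufficient for stable calibration along a known path, with no prior on the anchors (Theorem 2).
3. For bounded flights, the same condition suffices when the path, attitude, gyroscope bias and clock drifts are unknown too, subject to the bias bound (5). We give a globally exponentially convergent observer that makes no low-acceleration approximation (Theorem 3).

We do not claim that nine is minimal, but we show that it cannot be replaced by three. The observer solves nonconvex fits, and its admissible gain depends on a constant obtained by compactness. It does not estimate accelerometer or magnetometer biases.

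Section II collects notation and standard facts. Section III states the problem and classifies the critical paths. Section IV presents the observer, Section V gives examples, and Section VI concludes.

## II. Preliminaries and Math Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $[y]_\times z=y\times z$. A triple $(R,P,V)\in\mathbb{SO}(3)\times\mathbb R^3\times\mathbb R^3$ is regarded as an element of $\mathbb{SE}_2(3)$. We write
$$r_h(x)=\|x-h\|,\qquad \operatorname{osc}_\Gamma f=\max_\Gamma f-\min_\Gamma f,$$
and $\langle f\rangle$ for the average of $f$ over the time interval under discussion.

A *path* is the image of a compact interval under a continuous map into $\mathbb R^3$. A *route network* is a finite union of polynomial arcs, such as straight legs or spline segments. It may be traversed with any time law.

A set is *semialgebraic over* a field $F\subset\mathbb R$ if it is a finite Boolean combination of polynomial inequalities with coefficients in $F$. We use the following standard facts; see [11] for (F1) and [12] for (F3).

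- **(F1)** A set defined by a first-order formula over the reals with coefficients in $F$ is semialgebraic over $F$. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. One of dimension at least two contains a smooth surface.
- **(F2)** Let a point have coordinates algebraically independent over $F$. Every set semialgebraic over $F$ that contains the point is a neighborhood of it, since no nonzero defining polynomial vanishes there. Applied to coordinate projections, this shows that each point of a set semialgebraic over $F$ of dimension at most one has transcendence degree at most one over $F$.
- **(F3)** A finitely generated field of transcendence degree one over $\mathbb C$ is the field of meromorphic functions on a compact Riemann surface. A nonzero meromorphic function has as many zeros as poles, counted with multiplicity, and these determine it up to a constant factor.
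- **(F4)** The square roots of distinct monic squarefree polynomials are linearly independent over the rational functions.

## III. UWB, IMU, and Self-Calibration

### A. Measurements

The vehicle obeys
$$\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+g, \tag{1}$$
where $g$ is the gravity vector. The IMU supplies
$$\Omega_m=\Omega+b_\Omega+\nu_\Omega,\qquad a_m=a+b_a,\qquad m_m=R^\top m_r+b_m. \tag{2}$$
Here $m_r$ is the known unit direction of the magnetic field and $b_\Omega$ is an unknown constant.

The anchors $h_1,\dots,h_N$ are fixed and unknown. A common translation of the vehicle and the anchors cannot be detected, so position is measured from $h_1$. The TDOA signals are
$$d_{i,1}=\|P-h_i\|-\|P-h_1\|+c_i+\nu_i,\qquad i=2,\dots,N, \tag{3}$$
where $c_i(t)$ is the clock error of anchor $i$ relative to anchor 1, in meters. The values $c_i(0)$ and $\dot c_i(0)$ are arbitrary. The tag's radio clock has cancelled in (3) and is not modeled.

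One number $\epsilon\ge0$ bounds the disturbances:
$$\|\nu_\Omega\|,\ \|b_a\|,\ \|b_m\|,\ |\ddot c_i|,\ |\nu_i|\le\epsilon. \tag{4}$$
The last bound may fail on an unknown *outlier set*, where $\nu_i$ need only be locally integrable. This allows for non-line-of-sight episodes.

**Assumption 1.** There are known positive constants with $\|V\|\le\bar V$, $\|a_m\|\le\bar a$, $\|\Omega_m\|\le\bar\Omega$, $\|b_\Omega\|\le\bar b$ and $\underline r\le\|P-h_i\|\le D$ at all times. Moreover,
$$G:=\|m_r\times g\|-2\bar b\bar V>0. \tag{5}$$

At $5$ m/s and a magnetic dip of $60^\circ$, condition (5) allows any $\bar b<0.49$ rad/s.

### B. Critical Paths

Suppose first that the path $\Gamma$ is known and avoids the anchors, and that the clock errors are constant. A *variation* of an anchor $h$ is a function of $x$ of one of three types:
$$\text{(a)}\ r_{h'}-r_h,\qquad \text{(b)}\ u^\top x-r_h,\ \ \|u\|=1,\qquad \text{(c)}\ \frac{\delta^\top(x-h)}{r_h}. \tag{6}$$
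Up to an additive constant, these are the changes in range when the anchor is moved to $h'$, moved to infinity, or moved infinitesimally. A variation is *trivial* if $h'=h$ or $\delta=0$. A family of variations $\phi_i$ of the anchors $h_i$ is absorbed by the clock offsets exactly when every $\phi_i-\phi_1$ is constant on $\Gamma$.

Call $\Gamma$ *critical for $h$* if it lies on a set
$$\alpha\|x-h\|-u^\top(x-h)=\beta,\qquad 0\le\alpha\le1,\quad\|u\|=1. \tag{7}$$
For $\alpha=0$ this is a plane. For $0<\alpha<1$ it is one sheet of a hyperboloid of revolution with focus $h$, or a half-cone if $\beta=0$. For $\alpha=1$ it is a paraboloid with focus $h$, or a ray. Define the *excitation*
$$\mathcal E(\Gamma)=\min_i\ \min_{0\le\alpha\le1,\ \|u\|=1}\operatorname{osc}_\Gamma\big(\alpha r_{h_i}-u^\top x\big). \tag{8}$$
It is continuous in the anchors and under uniform convergence of paths. It vanishes exactly when $\Gamma$ is critical for some anchor.

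The first lemma is essentially the criterion of [10], with the path in the role of the satellites and the limiting cases added.

**Lemma 1.** *$\Gamma$ is critical for $h$ if and only if some nontrivial variation of $h$ is constant on $\Gamma$.*

*Proof.* Take $h=0$ and write $r=r_h$. If $r_{h'}-r=\gamma$ on $\Gamma$, then $|\gamma|\le\|h'\|$, and squaring shows that $\gamma r+h'^\top x$ is constant. If $\delta^\top x/r=\gamma$, then $|\gamma|\le\|\delta\|$ and $\gamma r-\delta^\top x=0$. Both relations can be scaled to (7). Type (b) is (7) with $\alpha=1$.

Conversely, assume (7). If $\alpha=1$, use type (b). If $\beta=0$, use type (c) with $\delta=u$. Otherwise put $\lambda=-2\beta/(1-\alpha^2)\ne0$ and $h'=\lambda u$. Substitution gives $r_{h'}^2=(r-\lambda\alpha)^2$. The root $r_{h'}=\lambda\alpha-r$ would give $r+r_{h'}<\|h'\|$, which is impossible. Hence $r_{h'}-r=-\lambda\alpha$. ∎

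It remains to exclude variations that are equal up to constants without being constant. Such variations force the distance to each anchor to be a rational function on an algebraic curve. The next lemma shows that few points have this property. Branching at the complex zeros of a squared distance is also used in the study of rational distance sets [13].

**Lemma 2.** *Let $x(t)$ be a nonconstant real analytic arc. Suppose its coordinates belong to a finitely generated field $\mathbb K$ of transcendence degree one over $\mathbb C$. Then the set of $h\in\mathbb R^3$ for which $q_h=(x-h)^\top(x-h)$ is a square in $\mathbb K$ contains no smooth surface.*

*Proof.* Suppose it contains a surface $\mathcal H$. Let $\mathcal Y$ be the Riemann surface of $\mathbb K$, and let $E\subset\mathcal Y$ be the finite set of poles of $x$. The set $x(\mathcal Y\setminus E)$ lies on a complex algebraic curve. Shrink $\mathcal H$ so that it avoids this curve.

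We claim that for $h\in\mathcal H$ the function $q_h$ has no zero outside $E$. Suppose $q_h(p)=0$ with $p\notin E$, and put $w=x(p)-h$. Then $w\ne0$ and $w^\top w=0$, so $w$ is not a complex multiple of the real normal to $\mathcal H$ at $h$. Hence $e^\top w\ne0$ for some real tangent vector $e$.

Take a smooth curve $h(s)$ in $\mathcal H$ with $h(0)=h$ and initial velocity $e$. Choose a local coordinate $z$ at $p$ in which $q_h=z^m$, with $m\ge1$. Then
$$q_{h(s)}=z^m+s f_s(z),$$
where $f_s\to-2e^\top(x-h)$ uniformly near $p$ as $s\to0$. The limit is nonzero at $p$. By Hurwitz's theorem, $q_{h(s)}$ has a zero that tends to $p$. For $s\ne0$, a multiple zero would satisfy $mf_s(z)=zf_s'(z)$, which fails for small $s$ and $z$. Thus $q_{h(s)}$ has a simple zero and is not a square. This proves the claim.

All zeros and poles of $q_h$ therefore lie in $E$, and the pole orders are bounded independently of $h$. By (F3), the functions $q_h$ with $h\in\mathcal H$ fall into finitely many proportionality classes.

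Fix distinct points $y_1,y_2,y_3$ on the real arc. Within one class, the ratios $\|y_1-h\|/\|y_2-h\|$ and $\|y_1-h\|/\|y_3-h\|$ are fixed. Each ratio confines $h$ to an Apollonius sphere or a plane. The two surfaces differ, because inversion in them sends $y_1$ to $y_2$ and to $y_3$, respectively. So $\mathcal H$ is covered by finitely many circles and lines, a contradiction. ∎

**Theorem 1.** *There is a translation-invariant set $\mathcal B\subset(\mathbb R^3)^9$, contained in the zero set of a nonzero polynomial, with the following property. Let $\Gamma$ be a path that avoids the anchors, and assume one of:*

- *(A) $N\ge9$ and $(h_1,\dots,h_9)\notin\mathcal B$;*
- *(B) the anchors are not coplanar and $\Gamma$ lies in a route network.*

*If $\phi_i$ is a variation of $h_i$ for each $i$, and every $\phi_i-\phi_1$ is constant on $\Gamma$, then every $\phi_i$ is constant on $\Gamma$.*

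Under (A) or (B), another layout therefore reproduces the TDOA data up to offsets only if a single anchor can already be moved without detection.

*Proof under (A).* It suffices to take $N=9$. Let $\mathcal B$ consist of the layouts that admit variations $\phi_i$ and constants $\gamma_i$, with $\gamma_1=0$, such that the values of $\phi_1$ on
$$\Sigma=\{x\notin\{h_1,\dots,h_9\}:\ \phi_i(x)-\phi_1(x)=\gamma_i\text{ for all }i\} \tag{9}$$
contain an open interval. Paths are connected, so the conclusion holds outside $\mathcal B$. The set $\mathcal B$ is translation invariant and, by (F1), semialgebraic. We show that each layout in $\mathcal B$ has transcendence degree at most $26$ over $\mathbb Q$. Then $\mathcal B$ has empty interior in $\mathbb R^{27}$, and (F1) finishes the proof.

*Step 1: selecting at most three anchors.* For $S\subset\{1,\dots,9\}$ with $1\in S$, let $F_S$ be the field generated by $h_i$, the parameters of $\phi_i$, and $\gamma_i$, for all $i\in S$. Its transcendence degree is at most $7|S|-1$.

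The field $F=F_{\{1,\dots,9\}}$ is countable. We can therefore choose $x^*\in\Sigma$ with $\phi_1(x^*)$ transcendental over $F$. Then $x^*$ is not algebraic over $F$. In particular it differs from every $h_i'$, so all $\phi_i$ are analytic near it.

Let $\tau(S)\in\{1,2,3\}$ be the transcendence degree of $x^*$ over $F_S$. Start with $S=\{1\}$ and add an index whenever doing so lowers $\tau$. The process ends with
$$|S|\le3,\qquad \tau(S\cup\{i\})=\tau(S)\quad\text{for all }i. \tag{10}$$

*Step 2: an arc defined over $F_S$.* Choose coordinates $y^*$ of $x^*$ that form a transcendence basis of $F_S(x^*)$ over $F_S$. The other coordinates are simple roots of their minimal polynomials over $F_S(y^*)$. The implicit function theorem gives an analytic map $\xi$ on a rational box around $y^*$, semialgebraic over $F_S$, with $\xi(y^*)=x^*$.

By (10), $y^*$ remains algebraically independent over each $F_{S\cup\{i\}}$. By (F2), every equation in (9) holds at $\xi(y)$ for all $y$ near $y^*$.

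The function $\phi_1\circ\xi$ is not constant near $y^*$. Otherwise $\phi_1(x^*)$ would equal its value at a rational point, which is algebraic over $F_S$. Restrict $\xi$ to a nearby segment with rational endpoints on which $\phi_1\circ\xi$ is nonconstant. This gives an analytic arc $x(t)$ in $\Sigma$ that is semialgebraic over $F_S$.

*Step 3: the other anchors lie on a curve.* Let $\mathcal F$ be the set of points $h$ off the arc that have a variation $\phi$ with $\phi-\phi_1$ constant on the arc. It contains every anchor and is semialgebraic over $F_S$.

Let $\mathbb K$ be the field generated over $\mathbb C$ by the coordinates of $x(t)$ and by $\phi_1(x(t))$. These are algebraic functions of $t$, so $\mathbb K$ has transcendence degree one. For $h\in\mathcal F$, the function $\phi$ is a nonzero element of $\mathbb K$. According to its type,
$$r_h=\frac{q_{h'}-q_h}{2\phi}-\frac\phi2,\qquad r_h=u^\top x-\phi,\qquad\text{or}\qquad r_h=\frac{\delta^\top(x-h)}{\phi}.$$
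In each case $q_h$ is a square in $\mathbb K$. Lemma 2 gives $\dim\mathcal F\le1$.

By (F2), each anchor outside $S$ adds at most one to the transcendence degree of $F_S$. The layout thus has transcendence degree at most
$$(7|S|-1)+(9-|S|)\le26. \qquad ∎$$

*Proof under (B).* Suppose $\phi_1$ is not constant on $\Gamma$. It then takes infinitely many values on the part of $\Gamma$ in one polynomial arc $x(t)$. The parameters at which all equations $\phi_i-\phi_1=\gamma_i$ hold form a semialgebraic set. Hence these equations hold on an interval where $\phi_1$ is nonconstant and $x(t)$ avoids all $h_i$ and $h_i'$.

On this interval write $r_h=p_h\sqrt{s_h}$, with real polynomials $p_h,s_h$ and with $s_h$ monic and squarefree. Call $s_h$ the *class* of $h$. If $h$ and $h'$ have the same class $s$, the triangle inequality bounds $(|p_h|-|p_{h'}|)\sqrt s$ on all of $\mathbb R$. Letting $t\to\infty$ gives, on the interval,
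$$r_{h'}=r_h\ \text{ if }s\ne1,\qquad r_{h'}=\pm r_h+\text{const}\ \text{ if }s=1. \tag{11}$$
This step is a polynomial analogue of Erdős's argument on integral distances [14].

Suppose some $h_i$ has class $s\ne1$. Since $\phi_i$ is nonconstant, (11) shows that $h_i'$, if present, has another class. The $\sqrt s$-component of $\phi_i$ is therefore $-r_{h_i}$ for types (a) and (b), and $\phi_i$ itself for type (c). By (F4), every $\phi_j$ has this same nonzero component.

If $h_j$ had a class other than $s$, that component could only be $r_{h_j'}$. This cannot equal $-r_{h_i}$, by sign. It cannot equal a variation of type (c) either, since the square of such a variation is a bounded rational function while $q_{h_j'}$ is a nonconstant polynomial. So all anchors have class $s$, and by (11) all their ranges coincide. At most one point is equidistant from non-coplanar anchors, a contradiction.

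Thus every $r_{h_j}$ is a polynomial, and $r_{h_j}=\pm r_{h_1}+\text{const}$. Squaring shows that each $(h_j-h_1)^\top x$ is an affine function of $r_{h_1}$. The vectors $h_j-h_1$ span $\mathbb R^3$, so $x(t)$ moves on a line.

Let $\varrho_j$ be the distance from $h_j$ to this line. Then $(r_{h_j}-\sigma_j)(r_{h_j}+\sigma_j)=\varrho_j^2$ for a nonconstant polynomial $\sigma_j$. This forces $\varrho_j=0$. All anchors are then collinear, again a contradiction. ∎

### C. Stable Calibration

Fix the anchors and a time $T>0$. Call a motion $x:[0,T]\to\mathbb R^3$ *admissible* if it is $\bar V$-Lipschitz and its ranges to the anchors lie in $[\underline r,D]$. Call it *$\kappa$-stable* if, for all $h_1',\dots,h_N'\in\mathbb R^3$ and all constants $\gamma_i$,
$$\min\Big\{2D,\ \max_i\|h_i'-h_i\|\Big\}\le\kappa\sum_{i=2}^N\big\langle|\phi_i-\phi_1-\gamma_i|\big\rangle, \tag{12}$$
where $\phi_i=r_{h_i'}-r_{h_i}$ is evaluated along the motion.

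**Theorem 2.**

1. *Let $\mu>0$. If the layout satisfies (A), there is $\kappa>0$ such that every admissible motion with $\mathcal E\ge\mu$ is $\kappa$-stable. If the anchors are not coplanar and a route network is fixed, there are $\kappa,\varrho_0>0$ such that the same holds for motions within distance $\varrho_0$ of the network.*
2. *For every layout, if a family of admissible motions is $\kappa$-stable with a common $\kappa$, then $\inf\mathcal E>0$ over the family.*

*Proof.* Suppose part 1 fails. Then there is a sequence of motions, layouts $h'$ and constants $\gamma_i$ for which the sum in (12), divided by the left side $\lambda$, tends to zero. In the second setting we may also assume that the distance to the network tends to zero. By the Arzelà–Ascoli theorem, a subsequence of the motions converges uniformly. The limit path $\Gamma$ has $\mathcal E(\Gamma)\ge\mu$, and Theorem 1 applies to it. After passing to a further subsequence, there are two cases.

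If $\lambda\to0$, we may assume $(h_i-h_i')/\lambda\to\delta_i$, with some $\delta_i\ne0$. Then $\phi_i/\lambda$ converges uniformly to a variation of type (c).

If $\lambda$ is bounded below, we may assume that each $h_i'$ either converges or escapes to infinity in a limiting direction $-u_i$. After subtracting constants, $\phi_i$ converges uniformly to a variation of type (a) or (b). At least one limit is nontrivial.

In both cases the limiting variations have constant differences on $\Gamma$. By Theorem 1 they are constant, and Lemma 1 gives $\mathcal E(\Gamma)=0$. This is a contradiction.

For part 2, suppose $\inf\mathcal E=0$. Some uniform limit of the family is then critical, and it still satisfies (12). Lemma 1 gives a nontrivial constant variation of some $h_i$. Move only this anchor:

- For type (a), move it to $h'$. With suitable $\gamma_j$, the right side of (12) is zero.
- For type (b), move it to $-su$ with $s\to\infty$. The right side tends to zero while the left side equals $2D$.
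- For type (c), move it to $h_i-s\delta$ with $s\downarrow0$. The right side is $O(s^2)$ while the left side equals $s\|\delta\|$.

Each case contradicts (12). ∎

## IV. Deterministic Self-Calibrating Observer

The path is now unknown, and the full model (1)–(4) applies. Divide time into *blocks* of length $T$.

**Assumption 2.** The path flown in each block has $\mathcal E\ge\mu>0$. Either the layout satisfies (A), or the anchors are not coplanar and the flight stays within the distance $\varrho_0$ of Theorem 2 from a fixed route network.

By Theorem 2, every block is then $\kappa$-stable with a common $\kappa$. Define
$$K=24N(1+2\kappa),\qquad \Lambda=\bar\Omega+3\bar b,\qquad \chi=2+266\,\bar a/G.$$
Put $Z=(P,c_2,\dots,c_N)$ and $Y=\dot Z=(V,\dot c_2,\dots,\dot c_N)$. On such vectors use the norm $|Z|=\max\{\|P\|,|c_2|,\dots,|c_N|\}$. Hats denote estimates and tildes denote errors, for example $\tilde Z=Z-\hat Z$.

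*Nonlinear observer.* Between corrections, $\hat b_\Omega$ and $\hat h_i$ are constant and
$$\dot{\hat R}=\hat R[\Omega_m-\hat b_\Omega]_\times,\qquad \dot{\hat Z}=\hat Y,\qquad \dot{\hat Y}=(\hat Ra_m+g,0,\dots,0). \tag{13}$$
Thus $(\hat R,\hat P,\hat V)$ follows the navigation kinematics on $\mathbb{SE}_2(3)$.

At the end $s$ of each block, set $\hat\xi(t)=\hat P(t)-\hat P(s)$, with values at $s$ taken before the correction. Minimize
$$\mathcal C=\sum_{i=2}^N\Big\langle\big|\,\|\hat\xi-p_i\|-\|\hat\xi-p_1\|+\gamma_i+\hat c_i-\hat c_i(s)-d_{i,1}\big|\Big\rangle \tag{14}$$
over $\|p_1\|,\dots,\|p_N\|\le D$ and $\gamma_i\in\mathbb R$, averaging over the block. With $Z_y=(-p_1,\gamma_2,\dots,\gamma_N)$ and a gain $k$, apply the alpha–beta correction
$$\hat Z^+=Z_y,\qquad \hat Y^+=\hat Y+\frac kT(Z_y-\hat Z),\qquad \hat h_i^+=p_i-p_1. \tag{15}$$

Group the blocks into *epochs* of length $\Theta$, a multiple of $T$. At the end $s$ of an epoch $J$, consider all solutions of $\dot R'=R'[\Omega_m-b']_\times$ with $R'(s)\in\mathbb{SO}(3)$ and $\|b'\|\le\bar b$. With $H=12\Lambda\Theta$, minimize
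$$\mathcal J=\frac1\Theta\sup_{t,t'\in J}\Big\|\int_t^{t'}(R'a_m+g)-\hat V(t')+\hat V(t)\Big\|+\bar aH\sup_J\|R'm_m-m_r\|. \tag{16}$$
Set $\hat R^+=R'(s)$ and $\hat b_\Omega^+=b'$. Matching integrated specific force to velocity is the principle of in-flight alignment [15].

Both minima exist, by continuity, compactness and the coercivity of $\mathcal C$ in $\gamma$. Any minimizer may be used. Define the total error
$$e=\|R-\hat R\|+\|\tilde b_\Omega\|+|\tilde Z|+|\tilde Y|+\max_i\|h_i-\hat h_i\|.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let the outlier set occupy at most a fraction $1/K$ of each block. Choose*
$$0<k\le\frac1{6K},\qquad \Theta\ge\max\Big\{\frac{48\bar V}G,\ \frac2\Lambda,\ \frac{32\chi T}k\Big\}. \tag{17}$$
*Then, for every initial estimate, the observer (13)–(16) satisfies*
$$e(t)\le C\,2^{-t/\Theta}e(0)+C\epsilon,\qquad t\ge0. \tag{18}$$
*The constant $C$ depends only on $K,k,T,\Theta,g,m_r$ and the bounds in Assumption 1. In particular, it does not depend on the size of the outliers.*

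Below, constants in $O(\cdot)$ have the same dependence as $C$. We first analyze the two corrections separately. The treatment of outliers is the usual argument for $\ell_1$ decoding [16].

**Lemma 3.** *On a block ending at $s$, put $\omega=\sup_t|\tilde Z(t)-\tilde Z(s)|$ and $\eta=\epsilon+3\omega$. Suppose the cost (14) of a candidate exceeds that of the true parameters by at most $\sigma$, where $0\le\sigma\le2N\eta$. Then*
$$|Z(s)-Z_y|\le K(\epsilon+\omega),\qquad \|h_i-\hat h_i^+\|\le K(\epsilon+\omega).$$

*Proof.* Put $h_i'=P(s)+p_i$ and $\lambda=\max_i\|h_i'-h_i\|\le2D$. Along the true motion, define
$$\psi_i=\phi_i-\phi_1+\gamma_i-c_i(s),\qquad M=\sum_{i\ge2}\langle|\psi_i|\rangle.$$
Inequality (12) gives $\lambda\le\kappa M$. Since $|\phi_i-\phi_1|\le2\lambda$,
$$|\gamma_i-c_i(s)|\le\langle|\psi_i|\rangle+2\lambda,\qquad \sum_{i\ge2}\sup|\psi_i|\le(1+4N\kappa)M.$$

Let $o_i$ equal $\nu_i$ on the outlier set and zero elsewhere. The $i$th residual in (14) is within $\eta$ of $\psi_i-o_i$. For the true parameters it is within $\eta$ of $-o_i$. Off the outlier set $|\psi_i-o_i|-|o_i|=|\psi_i|$, and on it this difference is at least $-|\psi_i|$. Comparing the two costs gives
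$$M\le2N\eta+\sigma+\tfrac2K(1+4N\kappa)M.$$
The last coefficient is at most $1/2$, so
$$M\le4N\eta+2\sigma\le8N\eta. \tag{19}$$
Each error in the statement is at most $(1+2\kappa)M\le K(\epsilon+\omega)$. ∎

**Lemma 4.** *Let $v=\sup_J\|\tilde V\|$ on an epoch $J$. Throughout the next epoch,*
$$\bar a\|R-\hat R\|\le\chi v/\Theta+O(\epsilon),\qquad \|\tilde b_\Omega\|=O(v+\epsilon).$$

*Proof.* Let $R^\circ$ be the candidate with $R^\circ(s)=R(s)$ and bias $b_\Omega$. It stays within $\Theta\epsilon$ of $R$ on both epochs. Hence the minimizer $R'$ satisfies
$$\mathcal J(R')\le\mathcal J(R^\circ)\le2v/\Theta+O(\epsilon). \tag{20}$$
Write $m=m_r$ and
$$Q=R'R^{\circ\top},\qquad w=R^\circ(b_\Omega-b'),\qquad \beta=\|w\|,\qquad \rho=\sup_J\|Qm-m\|.$$
Then $\dot Q=Q[w]_\times$, and $\beta\le2\bar b$ is constant. Also $\rho\le\sup_J\|R'm_m-m\|+O(\epsilon)$.

*Step 1: $Q$ is close to a uniform rotation about $m$.* The vector $z=Q^\top m$ satisfies $\|z-m\|\le\rho$, $\dot z=-w\times z$ and $\|\ddot z\|\le\Lambda\beta$. Taylor's formula gives
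$$\|\dot z\|\le2\rho/\tau+\Lambda\beta\tau/2,\qquad 0<\tau\le\Theta/2.$$
Suppose $\beta>4\Lambda\rho$. Take $\tau=2\sqrt{\rho/(\Lambda\beta)}<1/\Lambda$, or let $\tau\to0$ if $\rho=0$. Then
$$\beta^2-(w^\top z)^2=\|\dot z\|^2\le4\Lambda\rho\beta<\beta^2.$$
So $w^\top z$ keeps its sign, and for one constant $\theta\in\{\beta,-\beta\}$,
$$|w^\top z-\theta|\le8\Lambda\rho\quad\text{on }J. \tag{21}$$
If $\beta\le4\Lambda\rho$, then (21) holds trivially.

Let $t_0$ be the start of $J$. Compose $Q(t_0)$ with the shortest rotation taking $Q(t_0)m$ to $m$. This gives a rotation $Q_0(t_0)$ about $m$ within $\rho$ of $Q(t_0)$. Put $Q_0(t)=Q_0(t_0)\exp(\theta(t-t_0)[m]_\times)$.

For a unit vector $u\perp m$, let $x=Q^\top u$ and $\Pi=I-mm^\top$. Since $x\perp z$,
$$\dot x=-(w^\top z)\,z\times x+\lambda z,\qquad|\lambda|\le\beta.$$
By (21), $\|\Pi\dot x+\theta\,m\times\Pi x\|\le8\Lambda\rho+2\beta\rho\le10\Lambda\rho$. Integration gives $\|\Pi x-Q_0^\top u\|\le(1+10\Lambda\Theta)\rho$. Together with $|m^\top x|\le\rho$ and $\|z-m\|\le\rho$, this yields
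$$\|Q-Q_0\|\le(3+10\Lambda\Theta)\rho\le H\rho\quad\text{on }J. \tag{22}$$

*Step 2: gravity reveals $Q_0$.* Put
$$q=\sup_J\|Q_0-I\|,\qquad \mathcal S=\sup_{t,t'\in J}\Big\|\int_t^{t'}(Q_0-I)(\dot V-g)\Big\|.$$
Identify $m^\perp$ with $\mathbb C$, so that $Q_0$ acts as $\zeta(t)=\exp(\mathrm i(\psi_0+\theta t))$. If $\beta\Theta\ge\pi$, then $\zeta$ takes antipodal values and $q\ge1$. Otherwise its endpoint values give $q\ge\sin(\beta\Theta/2)$. In both cases
$$\min\{\beta\Theta,\pi\}\le\pi q. \tag{23}$$

Let $g_\perp=\|m\times g\|$ and $\ell=4g_\perp/G\ge4$. For every interval $J'\subset J$, integration by parts gives
$$g_\perp\Big|\int_{J'}(\zeta-1)\Big|\le\mathcal S+2q\bar V+\beta\bar V|J'|. \tag{24}$$

If $\beta\Theta\ge\ell$, take $J'=J$. The left side is at least $g_\perp(\Theta-2/\beta)\ge(g_\perp-G/2)\Theta$. Therefore $\mathcal S\ge G\Theta/2-4\bar V\ge qG\Theta/8$.

If $\beta\Theta<\ell$, then (23) gives $\beta\Theta\le\ell q$. Take $J'$ of length $\Theta/\ell$ with an endpoint where $|\zeta-1|=q$. The left side of (24) is at least
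$$g_\perp\big(q|J'|-\beta|J'|^2/2\big)\ge qG\Theta/8.$$
Therefore $\mathcal S\ge q(G\Theta/8-3\bar V)$. In both cases (17) yields
$$q\le16\,\mathcal S/(G\Theta). \tag{25}$$

*Step 3: conclusion.* We have
$$(Q_0-I)(\dot V-g)=(Q_0-Q)R^\circ a_m+(R'-R^\circ)a_m+O(\epsilon).$$
By (16), (20) and (22),
$$\mathcal S/\Theta\le\mathcal J(R')+\mathcal J(R^\circ)+O(\epsilon)\le4v/\Theta+O(\epsilon).$$
Hence $q\le64v/(G\Theta)+O(\epsilon)$. By (20), also $\bar aH\rho\le2v/\Theta+O(\epsilon)$.

On the next epoch $\hat R=R'$, and (22)–(23) give
$$\|Q-I\|\le H\rho+q+\min\{2,\beta\Theta\}\le H\rho+(1+\pi)q.$$
This proves the attitude bound, since $64(1+\pi)<266$. Finally, (23) gives $\|\tilde b_\Omega\|=\beta\le\max\{\pi/\Theta,2\bar b\}\,q$. ∎

*Proof of Theorem 3.* Let $A_l=\epsilon+\bar a\sup\|R-\hat R\|$, with the supremum over epoch $l$. Between corrections in that epoch, $|\dot{\tilde Y}|\le A_l$.

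Let $\Delta_j$ and $y_j$ be the values of $\tilde Z$ and $T\tilde Y$ just after the correction that ends block $j$. For $j=0$ they are the initial values. If block $j$ lies in epoch $l$, Lemma 3 gives
$$|\Delta_j|\le K\big(\epsilon+|y_{j-1}|+T^2A_l/2\big). \tag{26}$$
Integrating (13) and applying (15) gives
$$y_j=(1-k)y_{j-1}+k(\Delta_j-\Delta_{j-1})+f_j,$$
where
$$f_j=\int_{(j-1)T}^{jT}\big(T-k(jT-t)\big)\dot{\tilde Y}\,dt,\qquad |f_j|\le T^2A_l.$$
Thus $W_j=y_j-k\Delta_j$ satisfies
$$W_j=(1-k)W_{j-1}-k^2\Delta_{j-1}+f_j.$$

Define $L_j=\max\{|W_j|,2k|\Delta_j|\}$, so that $|y_j|\le\frac32L_j$. The recursion gives $|W_j|\le(1-k/2)L_{j-1}+T^2A_l$. By (26) and $2kK\le1/3$, we also have $2k|\Delta_j|\le L_{j-1}/2+T^2A_l+\epsilon$. Therefore
$$L_j\le(1-k/2)L_{j-1}+T^2A_l+\epsilon. \tag{27}$$

Let $X_l$ be the value of $L$ at the start of epoch $l$, and put $U_l=2(T^2A_l+\epsilon)/k$. By (27), throughout that epoch,
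$$L_j\le X_l+U_l,\qquad T|\tilde Y|\le2(X_l+U_l).$$
Since $k\Theta/T\ge32\chi$, inequality (27) and Lemma 4 give
$$X_{l+1}\le\tfrac18X_l+U_l,$$
$$U_{l+1}\le\frac{4\chi T}{k\Theta}(X_l+U_l)+O(\epsilon)\le\tfrac18(X_l+U_l)+O(\epsilon).$$
The Lyapunov function $\mathcal L_l=X_l+3U_l$ therefore obeys
$$\mathcal L_{l+1}\le\tfrac12\mathcal L_l+O(\epsilon). \tag{28}$$

On the first epoch, $\|R-\hat R\|\le(1+\Theta)e(0)+\Theta\epsilon$. Hence $\mathcal L_1$ and the errors on that epoch are $O(e(0)+\epsilon)$. On epoch $l\ge2$, the bounds above and Lemmas 3 and 4 give $e=O(\mathcal L_{l-1}+\mathcal L_l+\epsilon)$. Iterating (28) proves (18). ∎

### A. Implementation Steps

The fit (14) has $4N-1$ unknowns, but it does not require a search in that dimension. Once $p_1$ is fixed, the terms of the sum separate, and each optimal $\gamma_i$ is a median. For a disturbance bound $\epsilon>0$, the following procedure may replace the exact minimization.

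**Algorithm 1: block correction.**

1. Set all $p_i=0$ and $\varrho=D$.
2. For each $i$, cover $\{p:\|p-p_i\|\le\varrho,\ \|p\|\le D\}$ by a net of its own points, with covering radius $\varrho/(16N\kappa)$, that contains $p_i$.
3. For each net point for anchor 1, minimize each term of (14) over its own net. Keep the best combination as the new $(p,\gamma)$.
4. If $\varrho\le16N\kappa\epsilon$, apply (15) and stop. Otherwise halve $\varrho$ and return to step 2.

To verify the procedure, note that $\mathcal C$ is $2N$-Lipschitz in $p$ for the norm $\max_i\|p_i\|$. While the search sets contain the true parameters, step 3 has cost excess at most $\varrho/(8\kappa)$.

If $\varrho>16N\kappa\eta$, the first inequality in (19), which holds for any excess, bounds the error in $p$ by $4N\kappa\eta+\varrho/4\le\varrho/2$. The true parameters thus survive the halving. Once $\varrho\le16N\kappa\eta$, the excess is at most $2N\eta$, and later passes cannot increase it. So Lemma 3 applies and Theorem 3 remains valid.

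Each pass evaluates $O(N(1+N\kappa)^6)$ terms, with an absolute implied constant. The number of passes is logarithmic in $D/\epsilon$. The alignment (16) has six unknowns for every $N$.

## V. Examples

*A flight rule that does not depend on the anchors.* Suppose a ball of radius $\varrho$, centered at a point $x_0\in\Gamma$, lies in the convex hull of $\Gamma$. The function $f=\alpha r_{h_i}-u^\top x$ is convex, so its maximum on $\Gamma$ is at least its maximum on the ball.

A step from $x_0$ by $-\varrho u$ raises $f$ by at least $(1-\alpha)\varrho$. A suitably signed step of length $\varrho$ perpendicular to $x_0-h_i$ raises it by at least $\alpha(\sqrt{D^2+\varrho^2}-D)$. Hence
$$\mathcal E(\Gamma)\ge\tfrac12\big(\sqrt{D^2+\varrho^2}-D\big). \tag{29}$$
It is therefore enough to pass well inside the hull of one's own path in each block. For example, visit the four vertices and the centroid of a fixed tetrahedron along straight legs in every block. This satisfies Assumption 2 for every non-coplanar layout that is within range and off the route.

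*Some condition on the layout is needed for every $N$.* For $|\sigma|<1$, put
$$\rho(\sigma)=\sqrt{\frac{1+\sigma^4/4}{1-\sigma^2}},\qquad h(\sigma)=\big(\sigma\rho(\sigma),\,-\sigma^2/2,\,0\big).$$
Expansion shows that
$$\|x-h(\sigma)\|^2=(\rho-\sigma x_1)^2+(\|x\|^2-1)+\sigma^2(x_2-x_1^2).$$
Consider the arc $x(t)=(t,t^2,\sqrt{1-t^2-t^4})$ with $|t|\le1/2$, which lies on a classical twisted Cartesian curve. Along it, $r_{h(\sigma)}=\rho(\sigma)-\sigma t$.

No subarc is planar, and $|\alpha\sigma|<1$. So no subarc is critical for any $h(\sigma)$. Yet moving every anchor from $h(\sigma_i)$ to $h(\sigma_i+w)$, for small $w$, changes each range by $-wt$ plus a constant. The clock offsets absorb the resulting change in TDOA, whatever the number of anchors.

*Nine cannot be replaced by three.* Fix $0<w<1$ in the preceding example. At $x(0)$, the gradient of $r_{h(\sigma)}$ is $(-\sigma,p(\sigma))$, where $p(\sigma)=(\sigma^2/2,1)/\rho(\sigma)$.

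The points $p(\sigma+w)-p(\sigma)$, for $-1<\sigma<1-w$, are not all collinear. Otherwise some nonzero $f=(A+B\sigma^2)/\rho$ would have $f(\sigma+w)-f(\sigma)$ constant. It would then extend analytically across its square-root branch point at $\sigma=1$.

We may thus choose three anchors for which $\phi_2-\phi_1$ and $\phi_3-\phi_1$ have independent gradients at $x(0)$. Perturb these anchors, keeping the points $h_i'$ fixed. By the implicit function theorem, the common level curve through $x(0)$ persists, and by continuity it still has $\mathcal E>0$. An open set of three-anchor layouts therefore has ambiguous paths that are not critical.

## VI. Conclusion

For almost every layout of at least nine anchors, stable TDOA self-calibration fails exactly on the paths that are critical for a single anchor. On route networks, the same is true for any four or more non-coplanar anchors. In either setting, a bounded flight that stays uniformly away from these paths needs neither an anchor survey nor synchronization. Under the bias bound (5), the proposed observer recovers the navigation state, the gyroscope bias, the anchors and their clocks from any initial estimate. Two questions remain open: the least number of generic anchors for Theorem 1, which is at most nine and cannot be three, and the joint estimation of the accelerometer and magnetometer biases.
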